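# Necessity of ZOH Sampling for Robust Linear Periodic Digital Control of Negative Imaginary Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stable linear periodic digital controllers with analog prefilters, generalized holds and multirate sampling are considered. Suppose such a controller destabilizes no strictly proper, linear time-invariant, strictly negative imaginary plant whose DC gain is below a given bound. It is shown that, up to a scalar filter that cancels around the loop, the controller must consist of an ideal sampler, a digital filter and a zero-order hold updated at the sampling instants. In the single-rate case, the robust controllers are exactly those of this form that satisfy the step advanced negative imaginary condition and a DC gain condition. For plants with output strictness $\epsilon$, a sharp bound is also obtained: the total static stiffness of a robust controller is at most $2\epsilon$ times the number of scalar samples taken per unit time.

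## 1. INTRODUCTION

Negative imaginary (NI) systems, first studied by Lanzon and Petersen (2008), model flexible structures whose force actuators and position sensors are colocated. A stable transfer matrix $G$ is NI if $i(G(i\omega)-G(i\omega)^*)\ge0$ for $\omega>0$, and strictly negative imaginary (SNI) if the inequality is strict. The appeal of the theory is that one controller can guarantee stability for all strictly proper SNI plants with a given DC gain bound, however many resonances they have. Khong et al. (2023) proved the converse for stable continuous-time linear time-invariant (LTI) controllers: guarantees of this kind force the controller to be NI.

Shi et al. (2023) carried the theory over to digital control. They showed that an NI plant placed between a zero-order hold (ZOH) and an ideal sampler satisfies
$$V(x_{k+1})-V(x_k)\le u_k^T(y_{k+1}-y_k) \tag{1}$$
with a positive definite storage function $V$. Their controllers are step advanced negative imaginary (SANI) systems, obtained by advancing the output of a system satisfying (1) by one step. This framework has been used for integral resonant control (Shi et al., 2024) and for hybrid integrator-gain systems (Shi and Petersen, 2024; Shi et al., 2026).

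These works take the ideal sampler and the ZOH as given. However, a designer may also use anti-aliasing filters, first-order holds, generalized holds (Kabamba, 1987) or several sampling rates, and some of these imitate an analog controller more closely than a ZOH does. We ask which of them can provide the NI robustness guarantee, and whether any of them does better than the ZOH when the plant has some damping.

The closest earlier work is that of Colgate and Schenkel (1997) on haptic interfaces. For a single-input device with viscous damping $b$, an ideal sampler and a ZOH of period $T$, they obtained a passivity condition on the digital filter. It limits the stiffness of a virtual spring to $2b/T$. For $b=0$, its non-strict form is the scalar case of (17) below, up to a sign convention. Miandashti and Tavakoli (2014) extended the condition to delays and to several, possibly active, operators. Dullerud and Glover (1993) gave exact robustness tests for a given sampled-data system under LTI perturbations. In these papers the interface is fixed, whereas here it is the unknown.

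We prove three results for stable linear periodic controllers (Definition 2) and strictly proper multivariable LTI plants:

1. Robustness against SNI plants of arbitrarily small DC gain forces ideal sampling and ZOH, up to a cancelling scalar filter (Theorem 1). No dissipation inequality is assumed for the controller.
2. For single-rate controllers, this structure, the SANI condition and a DC gain condition are together necessary and sufficient (Theorem 2).
3. For output strictly negative imaginary (OSNI) plants, the Colgate–Schenkel stiffness limit holds, in a multivariable form, for every interface in the class, and it is attained (Theorem 3).

The proof of Theorem 1 adapts three known ideas. They are the same-phase property of homogeneous stable polynomials (Choe et al., 2004), the recovery of a matrix from its principal minors up to diagonal similarity (Engel and Schneider, 1980; Loewy, 1986), and the principle that bounded cocycles are coboundaries (Gottschalk and Hedlund, 1955). We prove the versions that we need.

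Section 2 defines the controllers and constructs the plants used to test them. Section 3 proves the necessity of ZOH sampling. Section 4 treats single-rate controllers, Section 5 gives the stiffness limit, and Section 6 concludes.

*Notation:* $\mathbb C_+$ is the open right half-plane, and $\operatorname{He}A=(A+A^*)/2$. The set $\mathcal P$ consists of the complex $p\times p$ matrices with $\operatorname{He}A>0$. It is an open convex cone, closed under inversion. The positive and negative parts of a Hermitian matrix $R$ are $R_+,R_-\ge0$. For a period $T$, we put $\Omega=2\pi/T$, $s_m=s+im\Omega$, $\omega_m=\omega+m\Omega$ and $z=e^{sT}$. A real frequency $\omega$ is *regular* if $2\omega\notin\Omega\mathbb Z$. The mean of a sequence is $\langle x_m\rangle_m=\lim_{L\to\infty}(2L+1)^{-1}\sum_{|m|\le L}x_m$.

A family of functions is *tame* if its members are analytic in $\mathbb C_+$, have a common bound on each half-plane $\operatorname{Re}s\ge\delta>0$, and tend to constants as $\operatorname{Re}s\to\infty$, uniformly in $\operatorname{Im}s$ and over the family. These limits are written as values at $s=\infty$. We use Hurwitz's theorem in the following form: on a connected open subset of $\mathbb C^n$, a locally uniform limit of zero-free analytic functions is zero-free or identically zero.

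## 2. DIGITAL CONTROLLERS WITH GENERAL SAMPLERS AND HOLDS

In this section, we define the feedback loop and turn robustness into a determinant condition.

**Definition 1 (plants).** Let $\epsilon\ge0$ and $\gamma>0$. The class $\mathcal G(\epsilon,\gamma)$ consists of the stable, strictly proper, real rational $p\times p$ matrices $G$ such that $G(0)<\gamma I$ and $Y(s)=sG(s)$ satisfies
$$\operatorname{He}Y(i\omega)>\epsilon\,Y(i\omega)^*Y(i\omega)\qquad\text{for all real }\omega\ne0. \tag{2}$$

Letting $\omega\to0$ from both sides in (2) shows that $G(0)$ is symmetric. For $\epsilon=0$, condition (2) is the SNI property. For $\epsilon>0$, it is a strict frequency-domain form of the OSNI inequality $\dot V\le u^T\dot y-\epsilon\|\dot y\|^2$, in which $\epsilon$ plays the role of viscous damping.

**Definition 2 (digital controllers).** A digital controller $\mathcal K$ with period $T$ and $q$ channels is a map $y\mapsto u$ of the form
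$$w_{jk}=\int_{[0,\infty)}\psi_j(d\theta)\,y(kT+\tau_j-\theta),\qquad u(t)=\sum_{j=1}^q\sum_{k\in\mathbb Z}\phi_j(t-kT-\tau_j)\,w_{jk}. \tag{3}$$
Here $\tau_j\in[0,T)$, and $\psi_j$ is a finite $\mathbb R^{1\times p}$-valued measure. The function $\phi_j\colon\mathbb R\to\mathbb R^p$ vanishes for $t<0$ and is integrable, right-continuous and of bounded variation. The controller is *single-rate* if all $\tau_j=0$.

The measure $\psi_j$ describes the prefilter, and $\phi_j$ is the response of the digital filter and hold to a unit sample. Thus (3) covers stable proper prefilters, delays, stable periodic digital filters and all finite hold pulses of bounded variation. The controller takes $q/T$ scalar samples per unit time.

**Definition 3 (robustness).** For $\operatorname{Re}s\ge0$, a *mode* with exponent $s$ is a nonzero continuous $y\colon\mathbb R\to\mathbb C^p$ that satisfies $y=Gu$, $u=\mathcal Ky$ and $y(t+T)=e^{sT}y(t)$. It is *growing* if $\operatorname{Re}s>0$. The controller is *$(\epsilon,\gamma)$-robust* if no plant in $\mathcal G(\epsilon,\gamma)$ gives a growing mode.

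This requirement is deliberately weak, so that the necessary conditions below also apply to stronger notions of stability.

We use the harmonic description of sampled-data systems (Araki et al., 1996). Let $\Phi_j,\Psi_j$ be the Laplace transforms of $\phi_j,\psi_j$. Define $A_m\in\mathbb C^{p\times q}$ by its columns and $B_m\in\mathbb C^{q\times p}$ by its rows:
$$[A_m(s)]_{\bullet j}=T^{-1}e^{-im\Omega\tau_j}s_m\Phi_j(s_m),\qquad [B_m(s)]_{j\bullet}=e^{im\Omega\tau_j}\Psi_j(s_m).$$
Since $s\Phi_j$ and $\Psi_j$ are transforms of finite measures, these families are tame. They are also continuous and uniformly bounded on $\operatorname{Re}s\ge0$. With $U=\operatorname{diag}(e^{i\Omega\tau_j})$,
$$A_m(s+i\Omega)=A_{m+1}(s)U,\qquad B_m(s+i\Omega)=U^{-1}B_{m+1}(s). \tag{4}$$

The *array* of the controller is $M_{mn}=A_mB_n$, for $m,n\in\mathbb Z$. The input $y=e^{s_nt}v$ produces $u=\sum_m s_m^{-1}M_{mn}(s)v\,e^{s_mt}$, so the array determines the controller. It satisfies
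$$M_{mn}(s+i\Omega)=M_{m+1,n+1}(s),\qquad M_{-m,-n}(\bar s)=\overline{M_{mn}(s)}, \tag{5}$$
$$M_{mn}(\infty)=\sum_{\tau\in\mathcal T}e^{-i(m-n)\Omega\tau}D_\tau,\qquad D_\tau=\frac1T\sum_{j:\,\tau_j=\tau}\phi_j(0)\psi_j(\{0\}). \tag{6}$$
Here $\mathcal T=\{\tau:D_\tau\ne0\}$ is the set of instants with direct feedthrough. The *mean transfer matrix* is
$$K(s)=M_{00}(s)/s=T^{-1}\textstyle\sum_j\Phi_j(s)\Psi_j(s).$$

**Lemma 1.** *The loop has a mode with exponent $s$ if and only if*
$$\chi(s):=\det\Big(I-\sum_{m\in\mathbb Z}B_m(s)G(s_m)\frac{A_m(s)}{s_m}\Big)=0,$$
*where $A_m/s_m$ is extended by continuity to $s_m=0$.*

**Proof.** The samples of a mode have the form $w_{jk}=e^{s(kT+\tau_j)}w_j$ with $0\ne w\in\mathbb C^q$. For such samples, $e^{-st}u(t)$ is bounded and periodic, with Fourier coefficients $A_mw/s_m$. The coefficients of $e^{-st}y(t)$ are therefore $y_m=G(s_m)A_mw/s_m=O(m^{-2})$. This signal reproduces the samples exactly when $w=\sum_mB_my_m$. ∎

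**Lemma 2.** *Suppose $\mathcal K$ is $(\epsilon,\gamma)$-robust. Then for every regular $\omega$, every finite $S\subset\mathbb Z$ and all $Q_m\in\mathcal P$,*
$$\det\Big(I+\sum_{m\in S}\omega_m^{-2}B_m(i\omega)(Q_m+\epsilon I)^{-1}A_m(i\omega)\Big)\ne0. \tag{7}$$

**Proof.** Let $F(\zeta)$ be this determinant with each $Q_m$ replaced by $Q_m+\zeta I$. It is rational and tends to $1$ at infinity. Suppose $F(0)=0$. Choose a closed disc about $0$ on which all $Q_m+\zeta I\in\mathcal P$, and on whose boundary $F\neq0$. Then $F$ has positive winding number on the boundary.

For $\zeta$ in the disc and $\mu>0$, put $V_m=Q_m+(\zeta+i\mu/\omega_m)I\in\mathcal P$ and
$$G_0(s)=\sum_{m\in S}\big[(\mu I+sV_m)^{-1}+(\mu I+s\overline{V_m})^{-1}\big],\qquad G=(I+\epsilon sG_0)^{-1}G_0.$$
We have $sG_0(s)\in\mathcal P$ for all $s\ne0$ with $\operatorname{Re}s\ge0$, and also in the limit $|s|\to\infty$. Hence $G$ is real, stable and strictly proper. The identity $(sG)^{-1}=(sG_0)^{-1}+\epsilon I$ gives (2). Since $G(0)=2|S|\mu^{-1}I$, the plant belongs to $\mathcal G(\epsilon,\gamma)$ for large $\mu$.

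At $s=i\omega_n$, the two matrices inverted in the $m$th term of $G_0$ are
$$\mu(1-\omega_n/\omega_m)I+i\omega_n(Q_m+\zeta I),\qquad \mu(1+\omega_n/\omega_m)I+i\omega_n\overline{(Q_m+\zeta I)}.$$
By regularity, $|1\pm\omega_n/\omega_m|\ge c(1+|n|)$ for some $c>0$, except for the minus sign with $n=m$. As $\mu\to\infty$, it follows that $i\omega_nG(i\omega_n)$ tends to $(Q_n+\zeta I+\epsilon I)^{-1}$ for $n\in S$ and to $0$ otherwise, uniformly in $n$ and $\zeta$. Since $\sum_n\omega_n^{-2}<\infty$, we obtain $\chi(i\omega)\to F(\zeta)$ uniformly on the disc.

Fix a large $\mu$. The function $\chi$ is jointly continuous in $s$ and $\zeta$. For small $\delta>0$, the map $\zeta\mapsto\chi(\delta+i\omega)$ therefore has the same winding number as $F$, and so it vanishes somewhere in the disc. The corresponding plant gives a growing mode, which is a contradiction. ∎

## 3. NECESSITY OF ZOH SAMPLING

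In this section, we show that robustness with $\epsilon=0$ determines the sampler and the hold. We first define the resulting structure.

**Definition 4 (ZOH controllers).** A ZOH controller on a finite set $\mathcal T\subset[0,T)$ reads $y$ only at the points of $\mathcal T+T\mathbb Z$. Its output is constant between these points, and at each such point $t$ it jumps by
$$u(t)-u(t^-)=\sum_{t'\in\mathcal T+T\mathbb Z,\ t'\le t}J(t,t')y(t').$$
The real matrices $J(t,t')=J(t+T,t'+T)$ are $O(e^{\delta(t-t')})$ for every $\delta>0$. If $\mathcal T$ is empty, the controller is zero.

Applying the input $e^{s_nt}v$ shows that the array of a ZOH controller is
$$M^\circ_{mn}=\sum_{\tau,\sigma\in\mathcal T}e^{-im\Omega\tau}Z_{\tau\sigma}\,e^{in\Omega\sigma},\qquad Z_{\tau\sigma}(s)=\frac1T\sum_{k:\,\tau+kT\ge\sigma}J(\tau+kT,\sigma)e^{-s(\tau+kT-\sigma)}. \tag{8}$$

**Definition 5 (equivalence).** Two controllers with arrays $M$ and $M^\circ$ are equivalent if
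$$M_{mn}(s)=\frac{d(s_m)}{d(s_n)}M^\circ_{mn}(s)$$
for a scalar function $d$ such that $d$ and $1/d$ are tame, $d(\infty)=1$ and $d(\bar s)=\overline{d(s)}$.

In other words, the causal filter $1/d$ is placed before the controller and $d$ is placed after it. Scalar filters commute with LTI plants, so this freedom cannot be detected by such plants.

For a finite $S\subset\mathbb Z$ and $P=\operatorname{diag}(P_m)_{m\in S}$, let
$$\Delta_s(P)=\det\Big(I+\sum_{m\in S}B_m(s)P_mA_m(s)\Big)=\det(I+PM(s)).$$
An array inside such a determinant is always restricted to $S\times S$. By Lemma 2, a $(0,\gamma)$-robust controller satisfies
$$\Delta_{i\omega}(P)\ne0\quad\text{for all regular }\omega,\text{ all finite }S\text{ and all }P\in\mathcal P^S. \tag{9}$$

We also need the mean $X(s)=\langle B_m(s)A_m(s)\rangle_m$. The $(j,l)$ entry of $B_mA_m$ is
$$T^{-1}\int e^{-st}e^{-im\Omega(t-\tau_j+\tau_l)}\,(\psi_j*d\phi_l)(dt).$$
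By dominated convergence, the mean exists uniformly in $\operatorname{Re}s\ge0$. Thus $X$ is tame and $X(\bar s)=\overline{X(s)}$. By (4), $X(s+i\Omega)=U^{-1}X(s)U$. Define
$$f_s(a,P)=\det\Big(I+aX(s)+\sum_{m\in S}B_m(s)P_mA_m(s)\Big),$$
a polynomial of total degree at most $q$ in the scalar $a$ and the entries of $P$.

**Lemma 3.** *Suppose (9) holds. For every $s\in\mathbb C_+\cup\{\infty\}$, the polynomial $f_s$ has no zeros in $\mathcal D=\mathbb C_+\times\mathcal P^S$. Moreover, $\operatorname{He}D_\tau\ge0$ for all $\tau$, and $\operatorname{He}M_{00}(i\omega)\ge0$ for all $\omega$.*

**Proof.** The limit polynomials in this proof equal $1$ at the origin, so none is identically zero. By Hurwitz's theorem, (9) holds for every real $\omega$.

For $Q\in\mathcal P^S$, $\eta>0$ and $\theta\in[0,1]$, consider $s\mapsto\Delta_s(\theta(Q+\eta sI)^{-1})$. It has no zeros on the imaginary axis, and it tends to $1$ as $|s|\to\infty$ in the right half-plane, uniformly in $\theta$. For $\theta=0$ it equals $1$. By the argument principle, it has no zeros in $\mathbb C_+$ for $\theta=1$. Given $s_*\in\mathbb C_+$ and $P\in\mathcal P^S$, take $Q=P^{-1}-\eta s_*I$ with $\eta$ small. This gives $\Delta_{s_*}(P)\ne0$, and Hurwitz's theorem extends the conclusion to $s_*=\infty$.

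Extend $P$ by zero and add $aI/(2L+1)$ to each $P_m$ with $|m|\le L$. As $L\to\infty$, the resulting value of $\Delta_s$ tends to $f_s(a,P)$. Hence $f_s$ has no zeros in $\mathcal D$.

By (6), $M_{mn}(\infty)$ is the product of the block row $[e^{-im\Omega\tau}D_\tau]_\tau$ and the block column $[e^{in\Omega\tau}I]_\tau$. Also, $\langle e^{im\Omega(\tau-\sigma)}\rangle_m=0$ for $\tau\ne\sigma$. Taking $P_m=Q/(2L+1)$ for $|m|\le L$, with a single matrix $Q$, therefore gives
$$\Delta_\infty(P)\to\prod_{\tau\in\mathcal T}\det(I+QD_\tau). \tag{10}$$
Thus $\det(Q^{-1}+D)\ne0$ for all $Q\in\mathcal P$ when $D=D_\tau$. The same holds for $D=M_{00}(i\omega)$, by (9) with $S=\{0\}$. Choosing $Q^{-1}=\lambda I-(D-\operatorname{He}D)$ with $\lambda>0$ shows that $\operatorname{He}D$ has no negative eigenvalue. ∎

Since $\operatorname{He}D_\tau\ge0$, we have $\ker D_\tau=\ker D_\tau^T$. Hence $\det(I+aD_\tau)$ has degree $\operatorname{rank}D_\tau$, and
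$$aD_\tau(I+aD_\tau)^{-1}\to E_\tau\qquad(a\to\infty), \tag{11}$$
where $E_\tau$ is the orthogonal projector onto the range of $D_\tau$. Put
$$r=\sum_{\tau\in\mathcal T}\operatorname{rank}D_\tau,\qquad C_k=\sum_{\tau\in\mathcal T}e^{-ik\Omega\tau}E_\tau .$$

The next lemma is the key step. It shows that the high-gain part of $f_s$ depends on $s$ only through a scalar factor.

**Lemma 4.** *Suppose (9) holds. For every finite $S$ and every $s\in\mathbb C_+\cup\{\infty\}$, the polynomial $f_s$ has degree $r$. Its homogeneous part of degree $r$ is $\kappa(s)h(a,P)$, where $h$ does not depend on $s$, $h(1,0)=1$, and $\kappa$ and $1/\kappa$ are tame.*

**Proof.** Every finite section of $M(\infty)$ has rank at most $r$, so $\deg f_\infty\le r$. By (10), $f_\infty(a,0)=\prod_\tau\det(I+aD_\tau)$ has degree exactly $r$.

Let $r'$ be the largest degree of $f_s$ over all finite $S$ and all $s\in\mathbb C_+$. If $r'=0$, then $f_s\equiv1$ and the claim is immediate. Otherwise, it suffices to treat sets $S$ large enough that $r'$ is attained, since smaller sets are obtained by setting some $P_m=0$.

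Write $x=(a,P)$, and let $h_s(x)=\lim_{\rho\to+\infty}\rho^{-r'}f_s(\rho x)$ be the homogeneous part of degree $r'$. By Hurwitz's theorem in the variables $(s,x)$, it has no zeros in $\mathbb C_+\times\mathcal D$.

Call $x$ positive if $a>0$ and every $P_m$ is Hermitian positive definite. If $x,x'$ are positive and $\lambda\in\mathbb C\setminus(-\infty,0]$, then $\lambda^{1/2}x+\lambda^{-1/2}x'\in\mathcal D$. By homogeneity, the polynomial $\lambda\mapsto h_s(\lambda x+x')$ has only negative roots. Its leading coefficient is $h_s(x)$ and its constant term is $h_s(x')$, so
$$h_s(x')/h_s(x)>0.$$
A real-valued analytic function of $s$ is constant. Since a polynomial is determined by its values at positive points, $h_s=\kappa(s)h$ with $h$ independent of $s$. Here we may take $\kappa(s)=h_s(x)$ for a fixed positive $x$.

By Lemma 3, $f_s(\lambda x)=\prod_{l=1}^{r'}(1+\lambda\beta_l(s))$ with $\operatorname{Re}\beta_l\ge0$ and $\prod_l\beta_l=\kappa\ne0$. The sum of the principal logarithms of the $\beta_l$ is a continuous, and hence analytic, logarithm of $\kappa$. It satisfies $|\operatorname{Im}\log\kappa|\le r'\pi/2$. Its real part is bounded above because $\kappa$ is bounded.

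By (4), replacing $s$ by $s+i\Omega$ in $f_s$ shifts the indices of $P$ by one. The factorization just proved, applied on $S\cup(S+1)$, shows that $\kappa(s+i\Omega)/\kappa(s)$ is constant. Hence $\log\kappa(s+i\Omega)-\log\kappa(s)$ is constant. Iterating in both directions and using the two bounds shows that this constant is zero.

Therefore $\log\kappa$ is an analytic function of $e^{-sT}$ on the punctured unit disc. Its imaginary part is bounded, so the singularity at the origin is removable. It follows that $\kappa$ and $1/\kappa$ are tame, and in particular $\kappa(\infty)\ne0$. Thus $\deg f_\infty=r'$. The first paragraph now gives $r'=r$ and $h(1,0)\ne0$, and we rescale so that $h(1,0)=1$. ∎

**Lemma 5.** *Let $N$ be a tame array of $p\times p$ blocks with the symmetries (5).*

*(a) If $\det(I+PN(s))=1$ for all $S$, $P$ and $s$, then $N=0$.*

*(b) Suppose $\det(I+PN(s))$ is independent of $s$ for all $S$ and $P$, and $N_{mn}(\infty)=C_{m-n}$. Then $N_{mn}(s)=d(s_m)d(s_n)^{-1}C_{m-n}$ for some $d$ as in Definition 5.*

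**Proof.** Fix $k$ distinct indices and expand $\log\det(I+PN)$ at $P=0$. The part that is linear in each of the $k$ blocks of $P$ is
$$(-1)^{k-1}\sum\operatorname{tr}(P_{n_1}N_{n_1n_2}\cdots P_{n_k}N_{n_kn_1}), \tag{12}$$
where the sum runs over the cyclic orders of the indices. When the $P_n$ are matrix units, such a trace is a product of one freely chosen entry from each of its $N$-blocks. Hence the determinants specify $N_{mm}$, and also $N_{mn}\otimes N_{nm}$ for $m\ne n$.

By (5), $N_{mn}\equiv0$ if and only if $N_{nm}\equiv0$. By analyticity, $N_{mn}\otimes N_{nm}\equiv0$ therefore forces both blocks to vanish. This proves (a).

For (b), we have $N_{mm}=C_0$ and $N_{mn}\otimes N_{nm}=C_{m-n}\otimes C_{n-m}$. If $C_{m-n}=0$, then $N_{mn}\equiv0$. This settles the case $\mathcal T=\emptyset$, so assume $C_0\ne0$. Join $m\ne n$ by an edge when $C_{m-n}\ne0$. On each edge,
$$N_{mn}=c_{mn}C_{m-n},\qquad c_{mn}c_{nm}=1,\qquad c_{mn}(\infty)=1,$$
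with $c_{mn}$ scalar and analytic.

Let $c(s)$ be the product of these functions around a chordless cycle. Only this cycle and its reverse contribute to (12). Hence $c\alpha+c^{-1}\beta=\alpha+\beta$, where $\alpha,\beta$ are the two traces at $s=\infty$. Choose $P$ so that $\alpha\ne0$. Then $c$ takes at most two values, so $c\equiv1$. Splitting along chords gives the same conclusion for every cycle.

The sequence $C_k$ is almost periodic, so the set $\{k:\|C_k\|\ge\|C_0\|/2\}$ has bounded gaps. In particular, $\{k:C_k\ne0\}$ generates a group $\nu\mathbb Z$ with $\nu\ge1$. Products along paths now define $c_{mn}$ for all $m\equiv n\pmod\nu$. These functions satisfy $c_{ml}c_{ln}=c_{mn}$ and the symmetries (5). Every element of $\nu\mathbb Z$ is the sum of an element of the set with bounded gaps and an element of a fixed finite subset of $\nu\mathbb Z$. Since $N$ is tame, the family $\{c_{0,k\nu}^{\pm1}\}_{k\in\mathbb Z}$ is tame.

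Let $\ell_k=\log c_{0,k\nu}$ with $\ell_k(\infty)=0$, and put
$$d_L=\exp\Big(\frac1{2L+1}\sum_{|k|\le L}\ell_k\Big).$$
The family $\{d_L^{\pm1}\}$ is tame, and $d_L(\bar s)=\overline{d_L(s)}$. By Montel's theorem, a subsequence converges to a function $d$ as in Definition 5. The identity $\ell_k(s)=\ell_1(s)+\ell_{k-1}(s_\nu)$ gives
$$\frac{d_L(s)}{d_L(s_\nu)}=c_{0\nu}(s)\exp\frac{\ell_{-L-1}(s_\nu)-\ell_L(s_\nu)}{2L+1}.$$
For large $\operatorname{Re}s$, the $\ell_k$ are uniformly bounded. Thus $d(s)/d(s_\nu)=c_{0\nu}(s)$ there, and hence on all of $\mathbb C_+$. Shifting and multiplying gives $c_{mn}=d(s_m)/d(s_n)$. ∎

We can now prove the main result.

**Theorem 1.** *Suppose the digital controller (3) is $(0,\gamma)$-robust for some $\gamma>0$, or merely satisfies (9). Then it is equivalent to a ZOH controller on the set $\mathcal T$ of its feedthrough instants.*

**Proof.** Expand at $a=\infty$:
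$$a(I+aX(s))^{-1}=\sum_{k\le q}a^kW_k(s).$$
By Lemma 4, $\det(I+aX)$ has degree $r$ and leading coefficient $\kappa$, including at $s=\infty$. Hence the entries of each $W_k$ are polynomials in $1/\kappa$ and the entries of $X$. The $W_k$ are therefore tame, and they inherit the two symmetries of $X$. Thus the arrays $\Pi^{(k)}_{mn}=A_mW_kB_n$ are tame and satisfy (5). By Lemma 4, for each $s$,
$$\det\Big(I+P\sum_ka^k\Pi^{(k)}(s)\Big)=\frac{f_s(a,aP)}{f_s(a,0)}\to h(1,P)\qquad(a\to\infty), \tag{13}$$
locally uniformly in $P$.

Suppose the largest $k$ with $\Pi^{(k)}\ne0$ is positive. Replacing $P$ by $a^{-k}P$ in (13) gives $\det(I+P\Pi^{(k)})=h(1,0)=1$, contrary to Lemma 5(a). Hence $\Pi^{(k)}=0$ for all $k>0$. For $\Pi=\Pi^{(0)}$, it follows that $\det(I+P\Pi(s))=h(1,P)$, which is independent of $s$.

At $s=\infty$, induction from (6) gives $A_mX^lB_n=\sum_\tau e^{-i(m-n)\Omega\tau}D_\tau^{l+1}$. Therefore, as rational functions of $a$,
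$$A_m\,a(I+aX)^{-1}B_n=\sum_{\tau}e^{-i(m-n)\Omega\tau}aD_\tau(I+aD_\tau)^{-1}.$$
By (11), $\Pi_{mn}(\infty)=C_{m-n}$. Lemma 5(b) now yields
$$\Pi_{mn}(s)=\frac{d(s_m)}{d(s_n)}C_{m-n}. \tag{14}$$

Comparing constant terms in $a(I+aX)^{-1}X=I-(I+aX)^{-1}$ gives $W_0X=XW_0=I-W_1$. Since $\Pi^{(1)}=0$, we obtain $M_{mn}=\langle\Pi_{ml}M_{ln}\rangle_l=\langle M_{ml}\Pi_{ln}\rangle_l$. Define $M^\circ_{mn}=d(s_n)d(s_m)^{-1}M_{mn}$. This array is tame and satisfies (5). By (14),
$$M^\circ_{mn}=\langle C_{m-l}M^\circ_{ln}\rangle_l=\langle M^\circ_{ml}C_{l-n}\rangle_l. \tag{15}$$

A finite-dimensional space of sequences is closed under pointwise limits. Hence (15) shows that $M^\circ_{mn}$ is a combination of the sequences $e^{-im\Omega\tau}$ in $m$, and of the sequences $e^{in\Omega\sigma}$ in $n$, where $\tau,\sigma\in\mathcal T$. This is the first formula in (8), with uniquely determined coefficients $Z_{\tau\sigma}(s)$.

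By Vandermonde inversion, each $Z_{\tau\sigma}$ is a fixed linear combination of finitely many $M^\circ_{mn}$, so it is tame. By (5), $e^{s(\tau-\sigma)}Z_{\tau\sigma}(s)$ has period $i\Omega$ and is real for real $s$. Its Laurent series in $e^{-sT}$ therefore has real coefficients, which we denote by $T^{-1}J(\tau+kT,\sigma)$. For every $\delta>0$, Cauchy's estimate gives
$$\|J(\tau+kT,\sigma)\|\le Te^{\delta(\tau+kT-\sigma)}\sup_{\operatorname{Re}s\ge\delta}\|Z_{\tau\sigma}(s)\|.$$
This is the growth condition of Definition 4. Letting $\delta\to\infty$ shows that the coefficients with $\tau+kT<\sigma$ vanish. Thus $M^\circ$ is the array of a ZOH controller. ∎

**Corollary 1.** *Suppose that in every channel of a nonzero controller (3), either $\psi_j(\{0\})=0$ or $\phi_j(0)=0$. Then there are SNI plants of arbitrarily small DC gain for which the loop has a growing mode.*

**Proof.** Here $\mathcal T=\emptyset$, so Theorem 1 would force a robust controller to be zero. ∎

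**Remark 1.** Corollary 1 applies whenever each channel contains a strictly proper anti-aliasing filter, a positive computation delay, or a hold with continuous output. Neither faster sampling nor digital compensation within the class (3) can then restore robustness against all SNI plants.

## 4. THE SANI PROPERTY FOR SINGLE-RATE CONTROLLERS

In this section, we determine all robust single-rate controllers. Consider the ZOH controller
$$u(t)=\sum_{l\ge0}H_l\,y((k-l)T)\quad\text{for }t\in[kT,(k+1)T),\qquad\sum_l\|H_l\|<\infty. \tag{16}$$
With $H(z)=\sum_lH_lz^{-l}$, its array is $M^\circ_{mn}=T^{-1}(1-z^{-1})H(z)$. We call the inequality
$$\operatorname{He}\big[(1-z^{-1})H(z)\big]\ge0\qquad\text{for }|z|=1 \tag{17}$$
the *SANI condition*. By the maximum principle, it extends to $|z|>1$. Letting $z\to1$ along the circle from both sides, and then along the real axis, shows that it implies $H(1)=H(1)^T\ge0$.

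**Remark 2.** For rational $H$, condition (17) is the SANI property of Shi et al. (2023) with a quadratic storage function. Let $(A_H,B_H,C_H)$ be a minimal realization of $z^{-1}H(z)$. Its output increment has transfer matrix $(1-z^{-1})H(z)$ and realization $(A_H,B_H,C_H(A_H-I),C_HB_H)$. This realization is minimal because $A_H-I$ is invertible and commutes with $A_H$. The discrete positive real lemma (Hitz and Anderson, 1969) states that a minimal system is positive real if and only if it is passive with a positive definite quadratic storage function. Here the passivity inequality is exactly (1).

**Theorem 2.** *For a single-rate controller (3) and $\gamma>0$, the following are equivalent:*

1. *The controller is $(0,\gamma)$-robust.*
2. *No plant in $\mathcal G(0,\gamma)$ gives a mode with $\operatorname{Re}s\ge0$.*
3. *The controller is equivalent to a ZOH controller (16) that satisfies (17) and $\gamma\lambda_{\max}(H(1))\le1$.*

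**Proof.** Clearly 2 implies 1. Before proving the other implications, we note that equivalence acts on each finite section of the array by a similarity that commutes with $P$. It therefore preserves $\Delta_s$. Take $P_m=-G(s_m)/s_m$ and let $S$ increase to $\mathbb Z$. For a controller equivalent to (16), this gives
$$\chi(s)=\det(I-G_d(z)H(z)),\qquad G_d(z)=\frac{1-z^{-1}}T\sum_m\frac{G(s_m)}{s_m}. \tag{18}$$
The identity holds in $\mathbb C_+$, and by continuity on the imaginary axis. Here $G_d$ is the usual ZOH discretization of $G$. It is stable and strictly proper, and $G_d(1)=G(0)$.

Suppose 1 holds. Since $\mathcal T\subset\{0\}$, Theorem 1 gives
$$M^\circ_{mn}=M_{00}=T^{-1}\sum_{k\ge0}J(kT,0)z^{-k}.$$
Put $H_l=\sum_{k=0}^lJ(kT,0)$. Then $TK=TM_{00}/s$ is the transform of the staircase function with heights $H_l$. It is also the transform of the integrable function $\sum_j\phi_j*\psi_j$. Hence $\sum_l\|H_l\|<\infty$, and the controller is equivalent to (16). Lemma 3 gives (17). Up to this point, only (9) has been used.

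Let $v$ be a unit eigenvector of $H(1)$ for its largest eigenvalue $\lambda$, and suppose $\gamma\lambda>1$. Choose $\gamma_1\in(1/\lambda,\gamma)$ and $G(s)=(\gamma_1vv^T+\eta I)/(s+1)$. For small $\eta>0$, this plant is in $\mathcal G(0,\gamma)$, and $\chi(0)<0$ by (18). On the positive real axis, $\chi$ is real and tends to $1$. It therefore has a positive zero, which contradicts 1. This proves 3.

Now suppose 3 holds, and let $G\in\mathcal G(0,\gamma)$ and $\theta\in(0,1]$. For $z=e^{i\omega T}\ne1$,
$$I-\theta G_dH=I+Q\,(1-z^{-1})H,\qquad Q=\frac\theta T\sum_m\frac{Y(i\omega_m)}{\omega_m^2}\in\mathcal P.$$
This matrix is nonsingular because $Q^{-1}+(1-z^{-1})H\in\mathcal P$. At $z=1$, the eigenvalues of $G(0)H(1)$ are those of $H(1)^{1/2}G(0)H(1)^{1/2}$, and they are less than $1$. Thus $\det(I-\theta G_dH)$ has no zeros on the unit circle for any $\theta\in[0,1]$. By the argument principle in the variable $z^{-1}$, it has no zeros in $|z|\ge1$. Lemma 1 gives 2. ∎

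**Corollary 2.** *Let a single-rate controller (3) be $(0,\gamma)$-robust.*

*(a) If it samples the outputs ideally, so that $q=p$ and $w_{jk}=y_j(kT)$, then each $\phi_j$ is constant on every interval $[kT,(k+1)T)$.*

*(b) If $p=q=1$ and $\phi_1\ne0$ is constant on these intervals, then $\psi_1$ is concentrated on $T\mathbb Z$. In particular, a rational prefilter must be a constant gain.*

**Proof.** By the proof of Theorem 2, $\sum_j\phi_j*\psi_j$ is a staircase function. This gives (a). In (b), both $s\Phi_1\Psi_1$ and $s\Phi_1\not\equiv0$ have period $i\Omega$. Hence so does $\Psi_1$, which means that $(e^{-i\Omega t}-1)\psi_1(dt)=0$. ∎

**Remark 3.** It is not enough for the mean transfer matrix to be NI. Take $p=q=1$, ideal sampling and the exponential hold $\phi_1(t)=cTe^{-t}$ with $c>0$. Then $K(s)=c/(s+1)$ is SNI. However, the numbers $M_{mm}(i\omega)=ci\omega_m/(1+i\omega_m)$ have distinct arguments. Hence $1+P_0M_{00}+P_1M_{11}=0$ has a solution with $P_0,P_1\in\mathbb C_+$. For every $c$ and $T$, the proof of Lemma 2 then gives a destabilizing SNI plant of order at most four, with arbitrarily small DC gain. Its two resonances are nearly aliases of each other.

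## 5. A STIFFNESS LIMIT FOR OSNI PLANTS

Theorem 2 forces $K(0)\ge0$, so a robust single-rate controller cannot stiffen an SNI plant. In this section, we find how much stiffness becomes available when the plant has output strictness $\epsilon$. Define the mean static stiffness and the mean added damping of the controller by
$$\Gamma=-\operatorname{He}K(0),\qquad R(\omega)=-\operatorname{He}\frac{K(i\omega)}{i\omega}.$$
The *total static stiffness* is $\operatorname{tr}\Gamma_+$, the sum of the positive eigenvalues of $\Gamma$.

**Theorem 3.** *Let $\epsilon\ge0$ and $\gamma>0$. Every $(\epsilon,\gamma)$-robust controller (3) satisfies*
$$\operatorname{tr}\Gamma_+\ \le\ \frac1\pi\int_{-\infty}^\infty\operatorname{tr}R(\omega)_-\,d\omega\ \le\ \frac{2\epsilon q}T. \tag{19}$$
*For all $p$ and $q$, some $(\epsilon,\gamma)$-robust controller attains $\operatorname{tr}\Gamma_+=2\epsilon q/T$. If $\epsilon>0$, $p=q=1$ and $\tau_1=0$, every such controller is equivalent to the ZOH controller (16) with $H(z)\equiv-2\epsilon/T$.*

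**Proof.** Fix a regular $\omega$ and a finite $S$. Let $\Lambda_m$ be the orthogonal projector onto the negative eigenspace of $R(\omega_m)$, and put
$$\Xi=\sum_{m\in S}\omega_m^{-2}B_m(i\omega)\Lambda_mA_m(i\omega).$$
Apply Lemma 2 with $Q_m=\lambda\Lambda_m+\rho(I-\Lambda_m)$, where $\lambda\in\mathbb C_+$, and let $\rho\to+\infty$. By Hurwitz's theorem, $\det(I+(\lambda+\epsilon)^{-1}\Xi)\ne0$ for all $\lambda\in\mathbb C_+$. Hence each of the $q$ eigenvalues of $\Xi$ has real part at least $-\epsilon$. Since $\omega_m^{-2}\operatorname{He}M_{mm}(i\omega)=R(\omega_m)$, we obtain
$$\sum_{m\in S}\operatorname{tr}R(\omega_m)_-=-\operatorname{Re}\operatorname{tr}\Xi\le q\epsilon. \tag{20}$$
Letting $S$ increase to $\mathbb Z$ and integrating over $\omega\in(0,\Omega)$ gives the second inequality in (19).

Let $\Lambda$ be the orthogonal projector onto the positive eigenspace of $\Gamma$. The function $\operatorname{tr}(\Lambda K(s))$ is analytic in $\mathbb C_+$, continuous up to the imaginary axis and $O(1/|s|)$. Integrate $\operatorname{tr}(\Lambda K(s))/s$ around the right half-plane, with a small indentation at the origin. Cauchy's theorem gives
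$$\lim_{\delta\downarrow0}\int_{|\omega|>\delta}\operatorname{tr}(\Lambda R(\omega))\,d\omega=\pi\operatorname{tr}(\Lambda K(0))=-\pi\operatorname{tr}\Gamma_+. \tag{21}$$
Since $\operatorname{tr}(\Lambda R)\ge-\operatorname{tr}R_-$, the first inequality in (19) follows.

We next show that the bound is attained. For $\epsilon=0$, the zero controller attains it. For $\epsilon>0$, put $c=2\epsilon q/T$ and $t_k=kT/q$. Let $u(t)=-c\,y_1(t_k)e_1$ on $[t_k,t_{k+1})$, where $e_1$ is the first coordinate vector. This controller has $q$ channels and $\Gamma=ce_1e_1^T$.

Suppose it has a growing mode with some $G\in\mathcal G(\epsilon,\gamma)$. By (2), $I-2\epsilon Y$ is a causal contraction on $L^2$. Therefore
$$\int_{-\infty}^{t_k}\big(\operatorname{Re}u^*\dot y-\epsilon\|\dot y\|^2\big)\,dt\ge0.$$
Consider a sampling interval on which $y_1$ moves from $\alpha$ to $\beta$. By the Cauchy–Schwarz inequality, it contributes at most
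$$-c\operatorname{Re}\big[\bar\alpha(\beta-\alpha)\big]-\tfrac c2|\beta-\alpha|^2=\tfrac c2\big(|\alpha|^2-|\beta|^2\big).$$
Summing gives $-\tfrac c2|y_1(t_k)|^2\ge0$ for every $k$. Hence $u=0$ and $y=0$, which is a contradiction. The controller is therefore robust.

Finally, let $p=q=1$, $\tau_1=0$ and $\Gamma=2\epsilon/T>0$. Equality holds throughout (19). By (20), (21) and continuity, $R\le0$ and $\sum_mR(\omega_m)=-\epsilon$ for every regular $\omega$. Put $\xi_m=M_{mm}(i\omega)/\omega_m^2$ and $\xi=\sum_m\xi_m$, so that $\operatorname{Re}\xi=-\epsilon$.

We now use a disc argument, as in Colgate and Schenkel (1997). In (7), each $(Q_m+\epsilon)^{-1}$ ranges over the open disc with centre and radius $1/(2\epsilon)$. Hence $\sum_{S}|\xi_m|\le|2\epsilon+\sum_{S}\xi_m|$, and in the limit
$$\sum_m|\xi_m|\le|2\epsilon+\xi|=|\xi|.$$
Thus every $M_{mm}(i\omega)$ is a nonnegative multiple of $\xi$. A product of two numbers in $\mathbb C_+$ is never $-1$, so $1-\sum_SP_mM_{mm}(i\omega)\ne0$ for all $P_m\in\mathbb C_+$. In other words, $-\mathcal K$ satisfies (9).

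As shown in the proof of Theorem 2, it follows that $-\mathcal K$, and hence $\mathcal K$, is equivalent to a controller (16). For $\mathcal K$, we have $H(1)=K(0)=-2\epsilon/T$. The identity $\sum_m\omega_m^{-2}=T^2/|1-z|^2$ gives $\xi=TH(z)/(1-z)$. Since $\operatorname{Re}(1-z)^{-1}=1/2$ on the unit circle, the function
$$F(z)=\frac{H(z)-H(1)}{1-z}$$
is purely imaginary there for $z\ne1$. By Schwarz reflection, $F$ extends analytically to the Riemann sphere with the point $1$ removed. It is $o(|z-1|^{-1})$ near that point, so the singularity is removable and $F$ is constant. As $F(\infty)=0$, we conclude that $H\equiv-2\epsilon/T$. ∎

**Remark 4.** For $p=q=1$ and $\epsilon=b$, the bound (19) is the limit $2b/T$ of Colgate and Schenkel (1997). Theorem 3 shows that no prefilter, hold or digital filter in the class (3) can raise it while keeping robustness against all of $\mathcal G(\epsilon,\gamma)$. For several outputs, it shows that all directions share one stiffness budget, which is fixed by the total sample rate.

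## 6. CONCLUSION

We have shown that the ZOH architecture used in the digital control of NI systems is forced by robustness. Among stable linear periodic controllers, robustness against strictly proper LTI SNI plants with a DC gain bound requires ideal sampling and ZOH, up to a cancelling scalar filter. For single-rate controllers, the SANI condition and a DC gain condition complete the characterization. For plants with output strictness $\epsilon$, the largest total static stiffness of a robust controller is $2\epsilon q/T$.

In the multirate case, Theorem 1 identifies the interface but does not determine which periodic digital filters are robust. Uniqueness of the stiffest controller has been proved only for $p=q=1$. Nonlinear controllers, aperiodic sampling and marginally stable digital filters are not covered.
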